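# Tight bounds on the complexity of geometric scaling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Geometric scaling maximizes $c\cdot x$ over a $0/1$-polytope $P\subset\mathbb R^n$ by repeatedly asking an oracle for a sufficiently better vertex. Deza, Pokutta, and Pournin showed that $\Omega(n)$ augmentations can be needed, and Deza and Pokutta recently placed the worst case between $\Omega(n^{3/2})$ and $O(n^2\log n)$. We close this gap for the feasibility based variant: over integer objectives with $\|c\|_\infty\le C$, the worst case is $\Theta(n\min\{n,\log C\})$. We also determine the worst case, for all $n$ and $C$, when the oracle answers uniformly at random and when it answers in the best possible way. For unrestricted objectives, the three bounds are $\Theta(n^2)$, $\Theta((n\log n)^{3/2})$, and $\Theta(n\log n)$. Finally, the worst case of the maximum-ratio variant is $\Theta(n\log C)$ whenever $C$ is at most quasi-polynomial in $n$.

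## 1. Introduction

Worst-case instances tell whether the analysis of an optimization algorithm can still be improved. The cubes of Klee and Minty [8] are the classical example. Among the primal methods for $0/1$-polytopes, bit scaling [15] is well understood in this respect, since Le Bodic, Pavelka, Pfetsch, and Pokutta [10] found instances that match its $O(n\log\|c\|_\infty)$ bound. This article provides matching bounds for the geometric scaling method of Schulz and Weismantel [14].

Let $P$ be a polytope whose vertex set $v(P)$ is contained in $\{0,1\}^n$, and let $c\in\mathbb Z^n$ be non-zero. To maximize $c\cdot x$ over $P$, geometric scaling maintains a vertex and a threshold $\mu$. An *augmentation* moves to a vertex that improves the objective by more than $\mu$ per changed coordinate. When there is no such vertex, $\mu$ is halved. In the *feasibility based* variant, an oracle may return any of these vertices. In the *maximum-ratio augmentation* (MRA) variant, it must return one with the largest improvement per changed coordinate. Both variants make $O(n\log C)$ augmentations when $\|c\|_\infty\le C$ and $C\ge2$ [10].

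Deza, Pokutta, and Pournin [5, Theorem 1.1] proved lower bounds of $n+\log n\|c\|_\infty+1$ steps for the MRA variant and $n/3+\log n\|c\|_\infty+1$ steps for the feasibility based variant. The logarithmic terms count halvings, so these bounds guarantee $n$ and $n/3$ augmentations. The best bounds to date are due to Deza and Pokutta [4]. They show that both variants can make $\Omega(n^{3/2})$ augmentations, and $\Omega(n\sqrt{\log C})$ when $\log C\le n$. They also show that neither makes more than $O(n^2\log n)$.

As pointed out in [5], the complexity depends on the oracle, so we consider four quantities. Each is a worst case over all inputs with $P\subset\mathbb R^n$ and $\|c\|_\infty\le C$.

- $A_{\max}(n,C)$ counts the augmentations in the longest feasibility based execution.
- $A_{\rm rand}(n,C)$ counts the expected number of augmentations when the oracle picks an admissible vertex uniformly at random.
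- $A_{\min}(n,C)$ counts the augmentations in the shortest feasibility based execution.
- $A_{\rm MRA}(n,C)$ counts the augmentations in the longest MRA based execution.

We prove the following.

**Theorem 1.1.** *For all integers $n\ge2$ and $C\ge2$,*
$$
\begin{aligned}
A_{\max}(n,C)&=\Theta\bigl(n\min\{n,\log C\}\bigr),\\
A_{\rm rand}(n,C)&=\Theta\bigl(\sqrt{n\log n}\,\min\{n\log n,\log nC\}\bigr),\\
A_{\min}(n,C)&=\Theta\bigl(\min\{n\log n,\log nC\}\bigr).
\end{aligned}
$$
*For any fixed $\varepsilon\in(0,1)$, the first estimate still holds if the oracle must achieve at least $1-\varepsilon$ times the maximum ratio.*

Thus the $O(n\log C)$ bound is tight exactly as long as $\log C=O(n)$, and the worst case over all objectives is $\Theta(n^2)$. The $n/3$ bound of [5] holds whatever the oracle does. The third estimate raises it to the optimal order $n\log n$ in that same sense. For the MRA variant, we replace the $\Omega(n\sqrt{\log C})$ bound of [4] by a tight one for all objectives of quasi-polynomial size.

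**Theorem 1.2.** *Fix a positive integer $q$. If $1\le\log C\le(\log n)^q$, then $A_{\rm MRA}(n,C)=\Theta(n\log C)$.*

We do not determine $A_{\rm MRA}$ for larger objectives. All our lower bounds hold for every initial value of the threshold.

Section 2 describes the algorithm and collects known facts. Theorem 1.2 is proved in Section 3. The lower bound on $A_{\max}$ is proved in Section 4, and those on $A_{\rm rand}$ and $A_{\min}$ in Section 5. Section 6 gives the matching upper bounds.

## 2. Geometric scaling

Logarithms are in base $2$ unless otherwise indicated, and distances are measured in the $1$-norm. The step from a vertex $x$ to another vertex $y$ has *gain* $c\cdot(y-x)$, *length* $\|y-x\|_1$, and *ratio*
$$
\lambda(x,y)=\frac{c\cdot(y-x)}{\|y-x\|_1}.
$$
As in [5], the set of admissible vertices is denoted by
$$
\mathcal S_P(\mu,x)=\{y\in v(P):c\cdot(y-x)>\mu\|y-x\|_1\}.
$$

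> **Algorithm 1** (geometric scaling).
> *Input:* $P$, $c$, a vertex $x^0$ of $P$, and a number $\mu_0>\|c\|_\infty$.
>
> 1. Set $\mu\leftarrow\mu_0$ and $\tilde x\leftarrow x^0$.
> 2. While $\mathcal S_P(\mu,\tilde x)$ is non-empty, replace $\tilde x$ by the point of this set chosen by the oracle.
> 3. If $\mu<1/n$, return $\tilde x$. Otherwise, halve $\mu$ and go to Line 2.

The returned vertex is optimal, because no vertex improves on it by more than $\mu n<1$. The number of halvings is always $\lfloor\log n\mu_0\rfloor+1$, which is why we only count augmentations. One run of Line 2 is a *phase*, and a phase is *active* if it contains an augmentation.

**Remark 2.1** ([10, 14]). If a phase with threshold $\mu$ starts at $x$, then $\mathcal S_P(2\mu,x)$ is empty. Indeed, either the previous phase ended at $x$, or $\mu>\|c\|_\infty$. Hence no vertex improves on $x$ by more than $2\mu n$. The gains of the augmentations in the phase therefore sum to at most $2\mu n$, and their lengths sum to less than $2n$.

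The formulation in [5] omits our last phase. By Remark 2.1, that phase contains at most one augmentation, so the difference does not matter here.

**Remark 2.2** ([5, Section 6]). If $y\in\mathcal S_P(\mu,x)$, then the triangle inequality gives
$$
\mathcal S_P(\mu,y)\subseteq\{z\in\mathcal S_P(\mu,x):c\cdot z>c\cdot y\}.
$$
In particular, an oracle that maximizes the objective over $\mathcal S_P(\mu,\tilde x)$ makes at most one augmentation per phase.

**Proposition 2.3** ([10]). *If $\|c\|_\infty\le C$, then every execution has at most $\lceil\log 2nC\rceil$ active phases and at most $2n\lceil\log 2C\rceil+n$ augmentations.*

*Proof.* The thresholds of active phases lie in $[1/(2n),C)$. At most $\lceil\log 2C\rceil$ of them are $1/2$ or more, and each phase has fewer than $2n$ augmentations. Once $\mu<1/2$, the objective can only increase by less than $n$, and each augmentation increases it by at least $1$. ∎

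We dispose of bounded values of $n$ or $C$ using the *cube instance*, where $P=[0,1]^n$, $c=(1,\dots,1)$, and $x^0=0$. Every execution on it makes at least one augmentation. An oracle that changes one coordinate at a time makes $n$ augmentations, all of maximum ratio.

## 3. Worst-case instances for the MRA variant

As in [4], our instances use coordinates of zero cost, filled with the words of a code, to keep far apart the vertices that should be visited at distant times. The following lemma serves all of our constructions.

**Lemma 3.1.** *Let $D\ge16$ be a power of two and let $m\le D^2/2$. There are points $z^0,\dots,z^m$ in $\{0,1\}^{12D}$ and a partition of the coordinates into six blocks such that*

1. *within a block, any two of these points either agree or are at distance $D$;*
2. *$z^j$ and $z^{j-1}$ differ in exactly one block, and the six blocks play this role in cyclic order as $j$ varies;*
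3. *$z^j$ and $z^l$ differ in at least $\min\{|j-l|,4\}$ blocks.*

*Proof.* The Hadamard code consists of $2D$ points of $\{0,1\}^{2D}$ at pairwise distance $D$. Number them from $0$ to $2D-1$. For $0\le b\le5$, let block $b$ of $z^j$ be the codeword numbered
$$
\lfloor(j+b)/6\rfloor\bmod(2D-b).
$$
The first two assertions are immediate, and they imply the third when $|j-l|\le5$.

Assume that $l-j\ge6$ and put $t=\lfloor(l-j)/6\rfloor$. From $j$ to $l$, each of the six integer parts increases by $t$ or $t+1$, and both numbers lie in $[1,D^2/2]$. The least common multiple of two of the moduli is at least $(2D-5)^2/5>D^2/2$. Hence $t$ and $t+1$ are each divisible by at most one modulus, and at most two blocks agree. ∎

For $I\subseteq\{1,\dots,r\}$, let $\chi_I$ be the vector indexed by $\xi\in\{-1,1\}^r$ with entries $\chi_I(\xi)=\prod_{s\in I}\xi_s$. A *subcube* of $\{-1,1\}^r$ is obtained by fixing some of the $\xi_s$. The entries of $\chi_I$ sum to zero over any subcube that leaves free some $\xi_s$ with $s\in I$. Moreover, the entrywise product of $\chi_I$ and $\chi_J$ is $\chi_{I\triangle J}$.

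Consider positive integers $q<r$ and $m<\binom rq$, and put $w=2^q$ and $M=2^{r-q-1}$. Choose distinct $q$-element subsets $I_0,\dots,I_m$ of $\{1,\dots,r\}$ with $|I_j\cup I_{j-1}|=q+1$ for all $j\geq 1$. The revolving-door order [9, Section 7.2.1.3] lists all $q$-element subsets in this way. Let $y^j$ be the $0/1$-vector $(\mathbf 1+\chi_{I_j})/2$.

For $1\le j\le m$, fixing the $\xi_s$ with $s\notin I_j\cup I_{j-1}$ partitions $\{-1,1\}^r$ into $M$ subcubes of size $2w$. The restrictions of $y^{j-1}-y^j$ to these subcubes, extended by zeros, are the *moves of stage $j$*. They have disjoint supports and sum to $y^{j-1}-y^j$. Each has norm $w$, because $\chi_{I_j}$ and $\chi_{I_{j-1}}$ disagree on half of each subcube. These moves are a real analogue of the disjoint checks in Reed's decoding algorithm [13].

**Lemma 3.2.** *There are an integer vector $a$ with $\|a\|_\infty\le2^{3r+2m+1}$ and a number $\theta>0$ such that, for every $j$, the products of $a$ with the $M$ moves of stage $j$ are distinct and lie in $[4^j\theta,2\cdot4^j\theta]$.*

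*Proof.* Put $a^0=-\sum_{l=0}^m4^l\chi_{I_l}$. Consider a move $g$ of stage $j$, its subcube $Q$, and $I\in\{I_j,I_{j-1}\}$. If $I_l\ne I$, then $I\setminus I_l$ is non-empty and its elements are free in $Q$, so $\chi_I\chi_{I_l}$ sums to zero over $Q$. If $I_l=I$, that sum is $2w$. Hence $a^0\cdot g=3w4^{j-1}$.

Draw the entries of a vector $\pi$ independently and uniformly from $\{1,\dots,8^r\}$. Two distinct moves have the same product with $\pi$ with probability at most $8^{-r}$. Since $mM^2<8^r$, some $\pi$ gives distinct products within every stage. Take $a=8^ra^0+\pi$, which satisfies the bound on the norm. As $|\pi\cdot g|\le8^rw$, we get
$$
2\cdot4^{j-1}8^rw\le a\cdot g\le4\cdot4^{j-1}8^rw,
$$
and we can take $\theta=8^rw/2$. ∎

Apply Lemma 3.1 with $D=16wM=2^{r+3}$. We define a path from $(y^m,z^m)$ to $(y^0,z^0)$ that goes through the stages $m,m-1,\dots,1$ in this order. Stage $j$ leads from $(y^j,z^j)$ to $(y^{j-1},z^{j-1})$ in $M$ steps. Each step adds one move of the stage to the first component, by decreasing product with $a$. It also changes $16w$ new coordinates among the $D$ in which $z^j$ and $z^{j-1}$ differ.

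Let $x^0,\dots,x^{mM}$ be the points of this path, $P$ their convex hull, and $c=(a,0)$. There are $97\cdot2^r$ coordinates, and every step of the path has length $17w$ and positive gain.

**Lemma 3.3.** *For $t<mM$, the only maximizer of $\lambda(x^t,\cdot)$ is $x^{t+1}$.*

*Proof.* Let the step from $x^t$ to $x^{t+1}$ belong to stage $j$ and have gain $\gamma$, so that its ratio is $\gamma/(17w)$. Earlier points have negative ratios. Consider $x^{t'}$ with $t'\ge t+2$. Among the steps from $x^t$ to $x^{t'}$, let $p$ belong to stage $j$ and $p'$ to subsequent stages, and let the last one belong to stage $l$.

First assume that $l\ge j-5$. The stages involved change different blocks, so the second components are at distance $16w(p+p')$. The first components are at distance at least $wp-wp'$. Hence
$$
\|x^{t'}-x^t\|_1\ge17wp+15wp'.
$$
By Lemma 3.2, the steps of subsequent stages gain at most $\gamma/2$ each. The total gain is therefore at most $\gamma p+\gamma p'/2$, and this bound is strict if $p\ge2$. Since $p+p'\ge2$ and $1/2<15/17$, the ratio is less than $\gamma/(17w)$.

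Now assume that $l\le j-6$. The second component of $x^t$ agrees with $z^j$ outside one block, and that of $x^{t'}$ agrees with $z^l$ outside one block. By Lemma 3.1, the distance is at least $2D=32wM$. The total gain is at most
$$
M\gamma+M\sum_{i<j}2\cdot4^i\theta\le\tfrac53M\gamma.
$$
The ratio is then at most $5\gamma/(96w)<\gamma/(17w)$. ∎

By Lemma 3.3, the MRA variant makes exactly $m2^{r-q-1}$ augmentations on this instance. The next result, together with Proposition 2.3, proves Theorem 1.2.

**Theorem 3.4.** *Fix a positive integer $q$. If $1\le\log C\le(\log n)^q$, then $A_{\rm MRA}(n,C)=\Omega(n\log C)$. If in addition $C\ge n^6$, this lower bound holds however ties are broken.*

*Proof.* Put
$$
r=\min\Bigl\{\Bigl\lfloor\log\frac n{97}\Bigr\rfloor,\Bigl\lfloor\frac{\log C}6\Bigr\rfloor\Bigr\}.
$$
If $r\le q$, then $C$ is bounded in terms of $q$, and so is $n$ when $C\ge n^6$. In that case the cube instance suffices.

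Otherwise, let $m=\min\{\binom rq-1,\lfloor(\log C)/6\rfloor\}$. Then $3r+2m+1\le\log C$, so the above instance satisfies $\|c\|_\infty\le C$. Since $r=\Omega((\log C)^{1/q})$ and $\binom rq\ge(r/q)^q$, we have $m=\Omega(\log C)$.

As in [4, Proposition 4.4], take the Cartesian product of $\lfloor n/(97\cdot2^r)\rfloor$ copies of the instance, padded with zero coordinates. A ratio in the product is a weighted mean of ratios in the factors, so the maximum is attained by a step within one factor. The MRA oracle can therefore perform the steps of all the copies one at a time. This makes at least $nm/(194\cdot2^{q+1})$ augmentations. When $C\ge n^6$, there is a single copy and no tie occurs. ∎

**Remark 3.5.** With $q=\lfloor r/3\rfloor$ and $m=\binom rq-1$, Stirling's formula shows that the path has $\Omega(3^r/\sqrt r)$ steps. So the same instances give $\Omega(n^{1.58})$ MRA steps for unrestricted objectives.

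## 4. Worst-case instances for the feasibility based variant

The instances of [4] store the objective value in a binary counter and change $\Theta(\sqrt n)$ coordinates of zero cost at every step. By Remark 2.1, a phase then has room for only $O(\sqrt n)$ steps. We also use a counter, but we gather most of the changes of zero cost into one long step per phase. We also encode the counter so that the other steps have bounded length. The argument is given in a general form that is used again in Section 5.

Fix an integer $K\ge100$, and let $D$ be the largest power of two not exceeding $n/24$. A *ladder* consists of positive integers $m$, $M$, and $w$, a number $u>0$, a vector $a\in\mathbb Z^d$, and non-empty sets $Y_{j,i}\subseteq\{0,1\}^d$ for $0\le j\le m$ and $0\le i\le M$, such that

- **(L1)** $a\cdot y$ is constant on $Y_{j,i}$, and differs from $u3^j(KM+i)$ by at most $u3^j/4$;
- **(L2)** every point of $Y_{j,i}$ is within distance $w$ of every point of $Y_{j,i-1}$;
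- **(L3)** $d\le D/K$, $\;40KMw\le D$, and $m\le D^2/2$.

Given a ladder, take $z^0,\dots,z^m$ from Lemma 3.1 and put
$$
V_{j,i}=Y_{j,i}\times\{z^j\}\times\{0\}^{n-d-12D},\qquad V_j=\bigcup_{i=0}^MV_{j,i}.
$$
We call $V_j$ a *cluster* and $V_{j,i}$ its $i$th *level*. Let $P$ be the convex hull of the clusters, let $c=(-a,0,0)$, and let $x^0$ be a point of $V_{m,0}$.

Write $\gamma_j=u3^jKM$ and $\rho_j=2\gamma_j/(3D)$. By (L1),
$$
|c\cdot x+\gamma_j|\le2\gamma_j/K\quad\text{for all }x\in V_j.\tag{1}
$$
The objective therefore increases when $j$ decreases. Within $V_j$, it increases by at least $u3^j/2$ from level $i$ to level $i-1$. In particular, the optimal vertices are those of $V_{0,0}$.

**Lemma 4.1.** *Let $x\in V_j$ and $y\in V_{j-s}$. If $s=1$, then*
$$
0.95\rho_j\le(1-5/K)\rho_j\le\lambda(x,y)\le(1+5/K)\rho_j\le1.05\rho_j.
$$
*Moreover, $\lambda(x,y)\le0.8\rho_j$ if $s\ge2$, and $\lambda(x,y)\le0.4\rho_j$ if $s\ge4$.*

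*Proof.* If $s=1$, then by (1) the gain lies between $(1-4/K)D\rho_j$ and $(1+4/K)D\rho_j$. The length lies between $D$ and $D+d\le(1+1/K)D$. This gives the first assertion.

For any $s\ge1$, we have $c\cdot y<0$, so the gain is at most $1.02\gamma_j=1.53D\rho_j$. The length is at least $D\min\{s,4\}$, and the other two bounds follow. ∎

Call an augmentation between two different clusters a *jump*.

**Lemma 4.2.** *Suppose that an execution jumps from $V_j$ to $V_l$ while the threshold is $\mu$. Then $0.475\rho_j\le\mu<1.05\rho_j$ and $l\ge j-3$. Moreover, for every $i$ and every $x\in V_{l,i}$,*
$$
\mathcal S_P(\mu,x)=\bigcup_{i'<i}V_{l,i'}.\tag{2}
$$

*Proof.* The jump is admissible, so $\mu<1.05\rho_j$ by Lemma 4.1. The phase started in a cluster $V_{j'}$ with $j'\ge j$. Remark 2.1 and Lemma 4.1 then give $2\mu\ge0.95\rho_{j'}\ge0.95\rho_j$. In particular $\mu>0.4\rho_j$, which forces $l\ge j-3$.

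Let $x\in V_{l,i}$. The ratio from $x$ to any vertex outside $V_l$ is at most $1.05\rho_l\le0.35\rho_j<\mu$. The vertices of $V_l$ at levels $i$ and above do not improve on $x$. This proves one inclusion in (2).

For the other inclusion, observe that by (L3),
$$
\mu<1.05\cdot27\rho_l=18.9\,\frac{u3^lKM}{D}<\frac{u3^l}{2w}.
$$
Any step from a level of $V_l$ to the level just below has gain at least $u3^l/2$ and length at most $w$, so it is admissible. By Remark 2.2, every lower level is then contained in $\mathcal S_P(\mu,x)$. ∎

By (2), a phase that jumps to $V_l$ ends in $V_{l,0}$, and any augmentation from $V_{l,0}$ is a jump. It follows by induction that every phase starts at level $0$ of some cluster. Every active phase thus consists of one jump followed by augmentations within a single cluster. A jump from $x\in V_j$ is called *full* if $\mathcal S_P(\mu,x)$ contains all of $V_{j-1}$.

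**Lemma 4.3.** *For every $\mu_0$, every execution makes at least $m/3$ jumps, and at least $\lfloor m/6\rfloor$ of them are full.*

*Proof.* The execution goes from $V_m$ to $V_0$, so the first bound follows from Lemma 4.2. It remains to show that one of any two consecutive jumps is full.

Suppose that a jump from $V_j$ with threshold $\mu$ is not full. Then $\mu\ge0.95\rho_j$ by Lemma 4.1, and the jump lands in $V_{j-1}$. The threshold $\mu'$ of the next jump satisfies
$$
\mu'<1.05\rho_{j-1}=0.35\rho_j<\mu/2.
$$
As $\mu/\mu'$ is a power of two, $\mu'\le\mu/4<1.05\rho_j/4<0.95\rho_{j-1}$. The next jump is therefore full. ∎

It remains to build a counter in which carries do not produce long steps. We use a ternary form of Booth's recoding [1].

**Lemma 4.4.** *Let $m\ge1$ and $H\ge2$ be integers. There are a vector $a\in\mathbb Z^{4m+4H}$ with $\|a\|_\infty=3^{m+1}$ and $0/1$-vectors $y(N)$, for the integers $0\le N\le3^mH$, such that $a\cdot y(N)=2N$ and*
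$$
\|y(N+3^j)-y(N)\|_1\le6
$$
*whenever $0\le j\le m$ and $N+3^j\le3^mH$.*

*Proof.* Write $N=\sum_{p=0}^m3^pb_p$, with $b_p\in\{0,1,2\}$ for $p<m$ and $0\le b_m\le H$. Put $b_{-1}=b_{m+1}=0$ and $\delta_p=b_{p-1}-b_p$. Then
$$
\sum_{p=0}^{m+1}3^p\delta_p=3N-N=2N.
$$
We have $|\delta_p|\le\beta_p$, where $\beta_p=2$ for $p<m$ and $\beta_m=\beta_{m+1}=H$.

For each $p$, take $\beta_p$ coordinates of weight $3^p$ and $\beta_p$ coordinates of weight $-3^p$. These weights form the vector $a$. In $y(N)$, set to $1$ the first $\max\{\delta_p,0\}$ coordinates of the former kind and the first $\max\{-\delta_p,0\}$ of the latter. Then $a\cdot y(N)=2N$, and the distance between two such vectors equals the distance between the corresponding sequences $\delta$.

Adding $3^j$ to $N$ decreases $b_j,\dots,b_{p-1}$ by $2$ and increases $b_p$ by $1$, for some $p$ with $j\le p\le m$. If $p=j$, then only $\delta_j$ and $\delta_{j+1}$ change, by $-1$ and $1$. If $p>j$, then only $\delta_j$, $\delta_p$, and $\delta_{p+1}$ change, by $2$, $-3$, and $1$. ∎

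**Theorem 4.5.** *Fix $\varepsilon\in(0,1)$, and consider the oracle that returns a point of $\mathcal S_P(\mu,\tilde x)$ of least objective value. For all $n,C\ge2$, there is an instance with $\|c\|_\infty\le C$ on which this oracle makes $\Omega(n\min\{n,\log C\})$ augmentations. The ratio of each of them is at least $1-\varepsilon$ times the maximum.*

*Proof.* The cube instance settles the case when $n$ or $C$ is bounded in terms of $\varepsilon$, so assume that both are large. Put
$$
K=\max\{100,\lceil10/\varepsilon\rceil\},\qquad M=\Bigl\lfloor\frac D{80K^2}\Bigr\rfloor,\qquad m=\min\Bigl\{\Bigl\lfloor\frac D{8K}\Bigr\rfloor,\lfloor\log_3C\rfloor-1\Bigr\}.
$$
Apply Lemma 4.4 with $H=2KM$ and append $KM$ zeros to $a$. Let $e^i\in\{0,1\}^{KM}$ have ones in exactly its first $Ki$ coordinates, and set
$$
Y_{j,i}=\bigl\{\bigl(y(3^j(KM+i)),\,e^i\bigr)\bigr\}.
$$
Condition (L1) holds without error for $u=2$, and (L2) holds for $w=K+6$. Condition (L3) holds because $d=4m+9KM\le D/K$ and $w\le2K$. We thus have a ladder, and $\|c\|_\infty\le C$.

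At a full jump from $V_j$, the oracle returns the point of $V_{j-1,M}$. By (2), it then visits every level of $V_{j-1}$. By Lemma 4.3, the number of augmentations is at least
$$
M\lfloor m/6\rfloor=\Omega(n\min\{n,\log C\}).
$$

It remains to bound the ratios. An augmentation within $V_l$ goes down one level, so its ratio is at least $2\cdot3^l/(K+6)$. By (2), any competing vertex lies $s\ge1$ levels lower in the same cluster. It has gain $2\cdot3^ls$ and is at distance at least $Ks$. The oracle therefore achieves at least a fraction $K/(K+6)\ge1-\varepsilon$ of the maximum ratio.

At a jump from $V_j$, Lemma 4.1 shows that the maximum ratio is attained in $V_{j-1}$. Hence $\mathcal S_P(\mu,\tilde x)$ meets $V_{j-1}$, and the oracle returns a point of that cluster. By Lemma 4.1 again, it achieves at least a fraction $(1-5/K)/(1+5/K)\ge1-\varepsilon$ of the maximum. ∎

## 5. Worst-case instances for random and optimal oracles

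The counter of Lemma 4.4 spends four coordinates on each cluster, which limits it to $O(n)$ clusters. We now fit $\Omega(n\log n)$ clusters in the same dimension, at the price of longer steps and approximate values.

Subset sums of $n$ numbers are known to reach $\Omega(n\log n)$ different orders of magnitude, by a construction of Goldmann related to Håstad's threshold functions (see [6, 7]). We need these sums to be sparse and accurate as well. The proof below adapts the triangular systems used for coin weighing by Lindström [11] and Bshouty [2].

**Lemma 5.1.** *Let $B=2^b$, where $b$ is a positive integer, and let $L$ be a positive integer. There is a vector $a\in\mathbb Z^d$, with $d\le2L+10B^2$ and $\|a\|_\infty\le2B^L$, such that every integer $1\le N<B^L$ admits a point $y\in\{0,1\}^d$ satisfying*
$$
\|y\|_1\le10B^2\quad\text{and}\quad|a\cdot y-BN|\le2N/B^3.
$$

*Proof.* Partition the positions $0,\dots,L-1$ into at most $L/B^2+5$ groups, each made of at most $B^2$ positions that are congruent modulo $5$. Put $r=2b+1$. Each group receives its own $2B^2$ coordinates, indexed by $\{-1,1\}^r$.

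Exactly $B^2$ subsets of $\{1,\dots,r\}$ have more than $b$ elements. Assign distinct such subsets $I_p$ to the positions $p$ of a group $G$, so that $|I_p|$ is non-decreasing in $p$. On the coordinates of $G$, define
$$
a=\sum_{p\in G}B^{p+1}2^{|I_p|-r}\chi_{I_p}.\tag{3}
$$
This vector is integral because $|I_p|-r\ge-b$. Its entries are at most $\sum_{p<L}B^{p+1}\le2B^L$ in absolute value.

A *token* for $p$ is a subcube obtained by fixing the $\xi_s$ with $s\in I_p$ to values whose product is $1$. There are $2^{|I_p|-1}\ge B$ tokens for $p$. They are disjoint and each has $2^{r-|I_p|}$ elements.

Let us sum (3) over a token for $p$. The term of index $p$ contributes $B^{p+1}$. A term of index $p'>p$ contributes $0$, because $I_{p'}\not\subseteq I_p$. A term of index $p'<p$ contributes at most $B^{p'+1}$ in absolute value, and such an index satisfies $p'\le p-5$. The sum of $a$ over the token is therefore within $2B^{p-4}$ of $B^{p+1}$.

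Write $N=\sum_{p\le\ell}N_pB^p$ in base $B$, with $N_\ell\ne0$, and let $N'$ be the sum of the terms with $p\ge\ell-4$. Then $0\le N-N'\le N/B^4$. The at most five retained positions lie in different groups. Choose $N_p$ tokens for each retained position $p$, and let $y$ be the indicator vector of their union. Then $\|y\|_1\le10B^2$ and $|a\cdot y-BN'|\le2N'/B^4$. Hence
$$
|a\cdot y-BN|\le2N/B^4+N/B^3\le2N/B^3.\qquad∎
$$

In the remainder of the article, we write $\Lambda=\min\{n\log n,\log nC\}$.

**Lemma 5.2.** *Let $K=100$. For all sufficiently large $n$ and all $C\ge2$, there is a ladder with $\|a\|_\infty\le C$, $m=\Theta(\Lambda)$, $M=\Theta(\sqrt{n\log n})$, and $|Y_{j,i}|=2^i$ for all $j$ and $i$.*

*Proof.* Put
$$
t=\lfloor(\log n)/3\rfloor,\qquad s=\bigl\lfloor\sqrt{D/(12000t)}\bigr\rfloor,\qquad M=st,\qquad w=3s.
$$
Then $s=\Theta(\sqrt{n/\log n})$, $M=\Theta(\sqrt{n\log n})$, and $40KMw\le D$. Write $N_{j,i}=3^j(100M+i)$.

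We first find $m=\Theta(\Lambda)$, $u$, $a$, and points $y^{j,i}$ with at most $D/150+o(n)$ coordinates such that
$$
|a\cdot y^{j,i}-uN_{j,i}|\le u3^j/4\quad\text{and}\quad\|y^{j,i}-y^{j,i-1}\|_1\le20n^{1/3}.\tag{4}
$$

Suppose that $C<2n$, so that $\Lambda=\Theta(\log n)$. Take $m=\lfloor(\log_3n)/3\rfloor$ and $u=1$. Let $a$ be the all-ones vector with $101M3^m=o(n)$ coordinates, and let $y^{j,i}$ have ones in exactly its first $N_{j,i}$ coordinates. Then (4) holds.

Suppose that $C\ge2n$. Let $B$ be the largest power of two not exceeding $n^{1/6}$, and put
$$
L=\min\{\lfloor D/300\rfloor,\lfloor\log_B(C/2)\rfloor\},\qquad m=\lfloor(L-4)\log_3B\rfloor,\qquad u=B.
$$
Since $L\ge6$, we have $m=\Theta(L\log B)=\Theta(\Lambda)$. For large $n$ we also have $808M\le B^4$, so $N_{j,i}\le101M3^m<B^L$. Lemma 5.1 provides a vector $a$ with $\|a\|_\infty\le C$ and a point $y^{j,i}$ for each $N_{j,i}$. The error is at most $202M3^j/B^3\le u3^j/4$, and any two of these points are within distance $20B^2\le20n^{1/3}$. Again (4) holds.

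In both cases, append $s$ blocks of $2^t$ coordinates on which $a$ is zero. This adds $o(n)$ coordinates, so (L3) holds for large $n$. On the new coordinates, $2^M$ points have exactly one $1$ in each block, and they are within distance $2s$ of one another. Let $T_i$ consist of $2^i$ of them and set $Y_{j,i}=\{y^{j,i}\}\times T_i$. Conditions (L1) and (L2) follow from (4), since $2s+20n^{1/3}\le w$ for large $n$. ∎

**Theorem 5.3.** *For all $n,C\ge2$, there is an instance with $\|c\|_\infty\le C$ on which every oracle makes $\Omega(\Lambda)$ augmentations, and on which the uniformly random oracle makes $\Omega(\Lambda\sqrt{n\log n})$ augmentations in expectation.*

*Proof.* For bounded $n$, use the cube instance. For large $n$, use the ladder of Lemma 5.2. The first assertion then follows from Lemma 4.3.

Now let the oracle be random, and consider a phase that begins with a full jump from $V_j$. The admissible set contains $V_{j-1}$. By Lemma 4.2, it lies in the union of at most three clusters, each with fewer than $2^{M+1}$ points. The jump therefore lands in $V_{j-1,M}$ with probability at least $1/6$.

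Assume that it does, and fix $i<M$. By (2), the first point visited at level $i$ or below is uniformly distributed over those levels. It lies at level $i$ with probability $2^i/(2^{i+1}-1)>1/2$. Summing over $i$, the phase makes at least $M/2$ further augmentations in expectation.

Whether a phase begins with a full jump is determined by its threshold and its starting point. Given any history for which it does, we have shown that the phase makes at least $M/12$ augmentations in expectation. By Lemma 4.3, there are always at least $\lfloor m/6\rfloor$ such phases. The expected total is thus at least $\lfloor m/6\rfloor M/12=\Omega(\Lambda\sqrt{n\log n})$. ∎

## 6. Matching upper bounds

A phase with many augmentations must contain a short one, and short integer vectors can only produce gains at a limited number of scales. We make this precise with a sparse form of a lemma of Goemans (see [12] and [6]), which is proved in the same way as the original.

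**Lemma 6.1.** *Let $k\ge2$ be an integer, and let $g^1,\dots,g^m\in\mathbb Z^n$ satisfy $\|g^i\|_1\le k$ and $c\cdot g^i>0$ for all $i$. If $c\cdot g^i\ge k\,c\cdot g^{i+1}$ for all $i<m$, then $m<3n$.*

*Proof.* After changing the signs of some coordinates, we may assume that $c\ge0$. The polyhedron
$$
\{a\in\mathbb R^n:\ a\ge0,\ \ a\cdot g^m\ge1,\ \ a\cdot(g^i-kg^{i+1})\ge0\text{ for all }i<m\}
$$
contains a multiple of $c$ and no line, so it has a vertex $a$. That vertex is determined by $n$ linearly independent tight constraints. As $a\neq0$, one of them is $a\cdot g^m=1$. The others are homogeneous, with integer normals of $1$-norm at most $k+k^2\le k^3$.

By Cramer's rule, each coordinate of $a$ is a minor of order $n-1$ of these normals divided by a non-zero integer. Hadamard's inequality gives $\|a\|_\infty\le k^{3n-3}$. Hence $k^{m-1}\le a\cdot g^1\le k^{3n-2}$. ∎

**Lemma 6.2.** *For every positive integer $q$, an execution has at most $6qn$ phases that contain at least $2n/2^q$ augmentations.*

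*Proof.* Put $k=2^q$. By Remark 2.1, such a phase with threshold $\mu$ contains an augmentation of gain at most $k\mu$. Let $g$ be its displacement. Then
$$
\mu\le\mu\|g\|_1<c\cdot g\le k\mu,
$$
and in particular $\|g\|_1\le k$.

Number all phases consecutively, and sort those under consideration into $2q$ classes according to their number modulo $2q$. Two successive phases in a class have thresholds $\mu$ and $\mu'\le\mu/k^2$. Their displacements $g$ and $g'$ therefore satisfy
$$
k\,c\cdot g'\le k^2\mu'\le\mu<c\cdot g.
$$
By Lemma 6.1, each class contains fewer than $3n$ phases. ∎

Summing over $q$ removes the logarithmic factor from the bounds of [4]. A summation of the same kind appears in Del Pia's quadratic bound on the Chvátal rank [3].

**Theorem 6.3.** *Every execution of either variant has at most $6n\lceil\log2n\rceil$ active phases and at most $24n^2$ augmentations.*

*Proof.* The first bound is Lemma 6.2 with $q=\lceil\log2n\rceil$.

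Consider a phase with $N$ augmentations, where $1\le N<2n$. Let $q_0$ be the least positive integer such that $N\ge2n/2^{q_0}$. Then
$$
N<\frac{2n}{2^{q_0-1}}=\sum_{q\ge q_0}\frac{2n}{2^q},
$$
and the phase is counted by Lemma 6.2 for every $q\ge q_0$. The total number of augmentations is thus at most
$$
\sum_{q\ge1}\frac{2n}{2^q}\cdot6qn=24n^2.\qquad∎
$$

**Lemma 6.4.** *With the uniformly random oracle, the expected number of augmentations in a phase, given the execution up to the start of that phase, is $O(\sqrt{n\log n})$.*

*Proof.* Let $k=\lceil\sqrt{n/\log n}\rceil$. At most $(n+1)^k$ points of $\{0,1\}^n$ are within distance $k$ of $\tilde x$. Hence, as long as $|\mathcal S_P(\mu,\tilde x)|\ge2(n+1)^k$, the next augmentation has length more than $k$ with conditional probability at least $1/2$. By Remark 2.1, a phase contains at most $2n/k$ augmentations of length more than $k$. So the expected number of augmentations made while the admissible set is that large is at most $4n/k$.

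The rest of the phase is handled by the classical analysis of random improvement. We claim that if $|\mathcal S_P(\mu,\tilde x)|=N$, then the expected number of remaining augmentations in the phase is at most the harmonic number $H_N$, where $H_0=0$. List the $N$ points by non-increasing objective value. If the $i$th is chosen, then by Remark 2.2 the next admissible set has at most $i-1$ points. By induction, the expectation is at most
$$
1+\frac1N\sum_{i=0}^{N-1}H_i=H_N.
$$
For $N<2(n+1)^k$, this is $O(k\log n)$. The total is $O(n/k+k\log n)=O(\sqrt{n\log n})$. ∎

*Proof of Theorem 1.1.* The lower bounds, including the one for oracles that approximate the maximum ratio, are Theorems 4.5 and 5.3.

By Proposition 2.3 and Theorem 6.3, every execution has $O(n\min\{n,\log C\})$ augmentations and $O(\Lambda)$ active phases. This gives the upper bound on $A_{\max}$ and, by Remark 2.2, the one on $A_{\min}$. Finally, whether a phase is active is determined when it starts. Summing the bound of Lemma 6.4 over the active phases yields $A_{\rm rand}(n,C)=O(\Lambda\sqrt{n\log n})$. ∎

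## References

[1] A. D. Booth, A signed binary multiplication technique, *Quarterly Journal of Mechanics and Applied Mathematics* 4 (1951), 236–240.

[2] N. H. Bshouty, Optimal algorithms for the coin weighing problem with a spring scale, *Conference on Learning Theory*, 2009.

[3] A. Del Pia, A quadratic upper bound on the Chvátal rank of polytopes in the 0/1-cube, arXiv:2609.32210 (2026).

[4] A. Deza and S. Pokutta, Tighter bounds for maximum-ratio augmentation, arXiv:2612.18537 (2026).

[5] A. Deza, S. Pokutta, and L. Pournin, The complexity of geometric scaling, *Operations Research Letters* 52 (2024), 107057; arXiv:2205.04063.

[6] M. X. Goemans, S. Gupta, and P. Jaillet, Discrete Newton's algorithm for parametric submodular function minimization, *Integer Programming and Combinatorial Optimization*, 2017.

[7] J. Håstad, On the size of weights for threshold gates, *SIAM Journal on Discrete Mathematics* 7 (1994), 484–492.

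[8] V. Klee and G. J. Minty, How good is the simplex algorithm?, *Inequalities III*, Academic Press, 1972, 159–175.

[9] D. E. Knuth, *The Art of Computer Programming*, Volume 4A, Addison-Wesley, 2011.

[10] P. Le Bodic, J. W. Pavelka, M. E. Pfetsch, and S. Pokutta, Solving MIPs via scaling-based augmentation, *Discrete Optimization* 27 (2018), 1–25.

[11] B. Lindström, On Möbius functions and a problem in combinatorial number theory, *Canadian Mathematical Bulletin* 14 (1971), 513–516.

[12] T. Radzik, Fractional combinatorial optimization, *Handbook of Combinatorial Optimization*, Kluwer, 1998, 429–478.

[13] I. S. Reed, A class of multiple-error-correcting codes and the decoding scheme, *Transactions of the IRE Professional Group on Information Theory* 4 (1954), 38–49.

[14] A. S. Schulz and R. Weismantel, The complexity of generic primal algorithms for solving general integer programs, *Mathematics of Operations Research* 27 (2002), 681–692.

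[15] A. S. Schulz, R. Weismantel, and G. M. Ziegler, 0/1-integer programming: optimization and augmentation are equivalent, *European Symposium on Algorithms*, 1995, 473–483.
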